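\documentclass[a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\Bel}{Bel}

\title{From Shared to Common Information -- A Coding Theorem for Higher-Order Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
How many bits about a random variable $S$ are known to each of several agents? How many does one agent know that another one knows, and how many are common knowledge?

We answer these questions for finite random variables in the limit of many independent copies, where the agents may agree to disregard a set of states of vanishing probability. Every conjunction, finite or infinite, of clauses ``$\bA_1$ knows that \dots\ $\bA_k$ knows'' has an exact rate. It is given by finitely many convex programs, and a strong converse holds.

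Shared knowledge yields the minimum mutual information. Shared knowledge of second order satisfies the identity property. After finitely many orders the rate equals that of common knowledge, which is the information about $S$ in the G\'acs--K\"orner variable. For a fixed number of agents, an expansion constant determines how many orders are needed to reach this point for every $S$, up to a factor logarithmic in the smallest probability.

For any number of variables, these rates decompose the total mutual information into finitely many non-negative terms on a refinement of the partial information lattice. Each term is carried by an explicit statement about $S$. The refinement explains the negative bit that strong symmetry produces in the XOR-example.
\end{abstract}

\section{Introduction}

When several parts $X_1,\dots,X_n$ of a system carry information about a variable $S$, one would like to say who knows what. Williams and Beer~\cite{WB} proposed to arrange the answer on the \emph{partial information (PI) lattice} and to derive it from a measure of shared information. About twenty such measures are now available~\cite{Liardi}. They are mostly judged by lists of desirable properties, and many of these lists have turned out to be contradictory~\cite{BROJ,RBOJ,Matthias,Lyu}.

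As an example, let two agents each observe one of two independent coins. If both coins show heads, then each agent knows that they do not both show tails. Yet neither agent knows that the other one knows this. In the language of game theory~\cite{Aumann,HM}, the fact is shared knowledge, but not common knowledge. Bertschinger, Rauh, Olbrich and Jost~\cite{BROJ} brought this distinction into the study of information decompositions, and they left three problems open. The first is to express the distinction in information theory. As they observed, this calls for terms such as the information that $X_1$ knows that $X_2$ knows, while $X_2$ does not know that $X_1$ knows it. The second is to define shared information operationally. The third is whether the PI lattice should be refined, since in their XOR-example a natural symmetry forces a negative term.

We approach all three problems by applying Shannon's method to the knowledge operators. We take $N$ independent copies of finitely many finite random variables, let the agents disregard an unlikely set of states, and ask for the most informative statement about $S$ that is known in a prescribed way. For the clause $w$ that reads ``$\bA_1$ knows that $\bA_2$ knows that \dots\ $\bA_k$ knows,'' this statement has $N I_w(S)+o(N)$ bits, where
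\begin{equation}\label{eq:main}
  I_w(S)=\min I(\bA_1':S').
\end{equation}
The minimum runs over all joint distributions of $(\bA_1',\dots,\bA_k',S')$ in which any two neighbours are distributed like the corresponding neighbours in $(\bA_1,\dots,\bA_k,S)$. The rate of any conjunction of clauses is the smallest of their rates. Although there are infinitely many clauses, only finitely many rates occur for a given distribution.

The formulas at the two ends of the resulting hierarchy are known. One is the minimum mutual information $I_I$ of~\cite{BROJ}, see also~\cite{Barrett}. The other is the measure $I_\wedge$ of Griffith et al.~\cite{Griffith}, which is built on the common variable of G\'acs and K\"orner~\cite{GK}. On a single copy, the disjunction of the agents' observations, which expresses shared knowledge of first order, underlies the measure of Makkeh, Gutknecht and Wibral~\cite{Makkeh}. Rauh~\cite{Rauh} gave further reasons for enlarging the PI lattice. We are not aware of earlier results on the rates of the intermediate orders, on their collapse, or on the decomposition that they define.

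Section~\ref{sec:two} introduces the setting with two agents, and Section~\ref{sec:functions} gives the general definitions. In Section~\ref{sec:depth} we show that finitely many steps lead from shared to common information. This is needed for the coding theorem, which we prove in Section~\ref{sec:coding}. In Section~\ref{sec:lattice} we derive the decomposition. In Section~\ref{sec:properties} we compare it with the properties proposed in~\cite{WB,BROJ,HSP} and return to the XOR-example. Section~\ref{sec:belief} shows what changes when knowledge is replaced by belief.

\section{The Case of Two Agents}
\label{sec:two}

Throughout, $S,X_1,\dots,X_n$ are functions on a finite set $\Omega$ of states with a strictly positive probability distribution $p$. We write $Z$ for the state itself, $\cS$ for the range of $S$, and $\pmin$ for the smallest value of $p$. Information is measured in bits. Agent $i$ observes $X_i$. A non-empty set $\bA\subseteq\{X_1,\dots,X_n\}$ of pooled observations is also regarded as an agent. Independent copies are described by $(\Omega^N,p^N)$. Functions act on $\Omega^N$ componentwise, and $p_S^N$ is the resulting distribution of $S$ on $\cS^N$.

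A \emph{model} is a non-empty set $T\subseteq\Omega^N$. It consists of the states that the agents have agreed to regard as possible. The knowledge operators of the model are
\[
  K_{\bA}(E)=\{\omega\in T:\ \text{every $\omega'\in T$ with $\bA(\omega')=\bA(\omega)$ lies in $E$}\},\qquad E\subseteq T.
\]
A \emph{statement} is a set $F\subseteq\cS^N$. It corresponds to the event $[F]=\{\omega\in T:S(\omega)\in F\}$, and its information content is $-\log p_S^N(F)$.

Let $X_1,X_2$ be independent uniform bits, let $S=(X_1,X_2)$, and let $T=\Omega^N$. At the state $(x_1,x_2)$, the strongest statement known to both agents is ``$X_1=x_1$ or $X_2=x_2$.'' For $N=1$ it has $\log(4/3)$ bits, the value suggested in~\cite{BROJ}. In general it has $N-\log(2-2^{-N})$ bits. On the other hand, the only statement that $X_1$ knows that $X_2$ knows is the trivial one.

For noisy observations the choice $T=\Omega^N$ is useless: if all pairs $(s,x_1)$ are possible, then $X_1$ knows nothing about $S$. As in source coding, the remedy is to require only that $p^N(T)\to1$.

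This can also be phrased as a decoding problem. Each agent writes down a list $L_i(x_i)\subseteq\cS^N$. We demand that, with high probability,
\[
  S\in L_2(X_2)\subseteq L_1(X_1),
\]
and we ask how improbable the outer list can be. If $T$ is the event that both inclusions hold, then in the model $T$ agent $1$ knows that agent $2$ knows the statement $L_1(x_1)$. Conversely, in any model we may take for $L_2$ the strongest statement that agent $2$ knows, and for $L_1$ the strongest one that agent $1$ knows that agent $2$ knows. These lists are nested on $T$.

\section{The Functions $i_W$ and $I_W$}
\label{sec:functions}

A \emph{word} is a non-empty finite sequence $w=(\bA_1,\dots,\bA_k)$ of agents, which we also call its \emph{letters}. A statement $F$ is \emph{known along $w$} at $\omega$ if $\omega\in K_{\bA_1}\cdots K_{\bA_k}([F])$. A \emph{$w$-path} is a sequence of states $\omega_0,\dots,\omega_k$ with $\bA_j(\omega_{j-1})=\bA_j(\omega_j)$ for all $j$. Let $F_w(\omega)$ be the set of all $S(\omega_k)$, where $\omega_0,\dots,\omega_k$ is a $w$-path in $T$ that starts at $\omega$. Then $F$ is known along $w$ at $\omega$ if and only if $F\supseteq F_w(\omega)$.

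For a non-empty set $W$ of words, the strongest statement known along all of them and its information content are therefore
\[
  F_W(\omega)=\bigcup_{w\in W}F_w(\omega),\qquad i_W(\omega)=-\log p_S^N(F_W(\omega)).
\]
If $W$ consists of all words of length $k$ in the letters $\bA_1,\dots,\bA_m$, this is shared knowledge of order $k$: everybody knows that everybody knows, $k$ times. If $W$ consists of all words in these letters, it is common knowledge.

We now define the corresponding quantities for a single copy. A \emph{$w$-chain} is a random $w$-path $Z_0,\dots,Z_k$ in $\Omega$ such that every $Z_j$ has distribution $p$. It need not be a Markov chain. Let $M_w$ be the polytope of all distributions of $(Z_0,Z_k)$ that arise from $w$-chains, and put
\[
  I_w(S)=\min_{M_w} I(Z_0:S(Z_k)),\qquad I_W(S)=\inf_{w\in W}I_w(S).
\]
Since the marginals are fixed, the minimization is a convex program. We omit $S$ when it is clear. For shared knowledge of order $k$ we write $I^{(k)}(S:\bA_1;\dots;\bA_m)$ instead of $I_W(S)$.

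Let $v=(\bB_1,\dots,\bB_l)$ be a second word. We write $w\preceq v$ if there is a non-decreasing map $f:\{1,\dots,l\}\to\{1,\dots,k\}$ with $\bA_{f(j)}\subseteq\bB_j$ for all $j$. This relation is reflexive and transitive. It holds, for example, if $v$ is a \emph{subword} of $w$, that is, if $v$ arises from $w$ by deleting letters.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Formula~\eqref{eq:main} holds. In particular, $I_{(\bA)}(S)=I(S:\bA)$, and $I_{(\bA,\bB)}(S)=I(\bA:\bB)$ whenever $\bB$ is a function of $S$.
\item If $w\preceq v$, then $M_w\supseteq M_v$ and $I_w\le I_v$, and $F_w(\omega)\supseteq F_v(\omega)$ in every model.
\item For a concatenation $uv$, the set $M_{uv}$ consists of the distributions of $(Z,Z'')$ in all triples $(Z,Z',Z'')$ for which the distribution of $(Z,Z')$ lies in $M_u$ and that of $(Z',Z'')$ lies in $M_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
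1. From a chain we obtain admissible variables $\bA_j'=\bA_j(Z_j)$ and $S'=S(Z_k)$, and $\bA_1'$ is a function of $Z_0$. Conversely, let admissible variables be given. Using independent randomness, draw $Z_0$ from $p$ conditioned on the value $\bA_1'$, draw $Z_j$ conditioned on $(\bA_j',\bA_{j+1}')$ for $0<j<k$, and draw $Z_k$ conditioned on $(\bA_k',S')$. This is a chain with $I(Z_0:S(Z_k))=I(\bA_1':S')$. If $\bB$ is a function of $S$, then $I(\bA':S')\ge I(\bA':\bB')$, with equality when $S'$ is drawn from $\bB'$ alone.

2. Let $\omega_0,\dots,\omega_l$ be a $v$-path, and let $m(i)$ be the number of $j$ with $f(j)\le i$. Then $\omega_{m(0)},\dots,\omega_{m(k)}$ is a $w$-path with the same end points.

3. A $uv$-chain contains such a triple. Conversely, given the triple, draw the intermediate states of a $u$-chain conditioned on its end points $(Z,Z')$, and do the same for $v$.\qed
\end{proof}

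As an example, let $X_1,X_2$ be uniform bits that differ with probability $\alpha\in(0,\frac12)$. Consider $j+1$ uniform bits in which neighbours differ with probability $\alpha$. The two ends differ with probability at most $j\alpha$. If $j\alpha\le\frac12$, this bound is attained by mutually exclusive flips that are independent of the first bit. If $j\alpha>\frac12$, the ends can be made independent: mix the solution for $\alpha=1/(2j)$ with a sequence of independent bits. With the binary entropy $H_2$, the smallest mutual information between the ends is thus $1-H_2(\min\{j\alpha,\frac12\})$. Hence
\begin{equation}\label{eq:binary}
  I^{(k)}(X_1X_2:X_1;X_2)=1-H_2\big(\min\{(k-1)\alpha,\tfrac12\}\big).
\end{equation}
This sequence starts at the entropy, passes through the mutual information, and reaches zero at the finite order $1+\lceil 1/(2\alpha)\rceil$.

\section{The Distance from Shared to Common Information}
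\label{sec:depth}

Fix a set $\cB=\{\bA_1,\dots,\bA_m\}$ of agents. Call two distinct states of $\Omega$ \emph{adjacent} if some agent in $\cB$ cannot tell them apart. The connected component of the state is the \emph{common variable} $V=V_\cB$ of~\cite{GK}. It is constant along every path whose letters lie in $\cB$.

For $E\subseteq\Omega$, let $\partial E$ be the set of states outside $E$ that are adjacent to a state in $E$. At these states $E$ is false, but somebody does not know it. The \emph{expansion} $\Phi$ is the largest number in $(0,1]$ such that $p(\partial E)\ge\Phi\, p(E)$ whenever $E$ lies in a component $C$ and $p(E)\le p(C)/2$.

\begin{theorem}\label{thm:depth}
Write $I^{(k)}(S)=I^{(k)}(S:\bA_1;\dots;\bA_m)$. There is a finite number $d$ such that
\[
  I^{(1)}(Z)>I^{(2)}(Z)>\dots>I^{(d)}(Z)=H(V),
\]
and $I^{(k)}(S)=I(S:V)$ for all $k\ge d$ and all $S$. It satisfies
\[
  \frac1{2\Phi}\le d\le\frac{3500\,m}{\Phi}\,\ln\frac3{\pmin}.
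\]
\end{theorem}

The main task is to construct a chain whose end points are exactly independent given $V$, while its distribution is exactly $p$ at every time. We first route all pairs of states without overloading any state, by the region growing method of Leighton and Rao~\cite{LR}. The idea of turning such a routing into a fast process with memory is due to Chen, Lov\'asz and Pak~\cite{CLP}; see~\cite{ATS} for exact mixing in finite time when the intermediate distributions are unconstrained. A different way of reducing a pair without common variable to an independent pair in finitely many steps appears in~\cite{MM}.

A \emph{walk} $\gamma$ is a sequence of states in which neighbours are equal or adjacent. We write $|\gamma|$ for its number of entries, and we put $\ell=\lceil (17/\Phi)\ln(3/\pmin)\rceil$.

\begin{lemma}\label{lem:routing}
Suppose that $\Omega$ is connected, and let $L=8\ell$. There are random walks $\gamma(a,b)$ from $a$ to $b$ with $|\gamma(a,b)|\le L$ and the following property. If $a$ and $b$ are drawn independently from $p$, then the expected number of visits to any state $x$ is at most $Lp(x)$.
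\end{lemma}
\begin{proof}
Let $y\ge0$ be a function on $\Omega$ with $\sum_xp(x)y(x)=1$. The \emph{cost} of a walk is the sum of $y$ over its entries. By the minimax theorem it suffices to find, for each such $y$, random walks with at most $L$ entries and expected cost at most $L$. Give $x$ the \emph{weight} $g(x)=1+y(x)$, so that $\sum_xp(x)g(x)=2$.

\emph{Step 1: There are a state $z$ and a set $Q$ with $p(Q)>\frac12$ such that each state of $Q$ is joined to $z$ by a walk of total weight at most $\ell$.}
Start with $\Omega'=\Omega$ and pick $z\in\Omega'$. For $x\in\Omega'$, let $\rho(x)\in[0,\infty]$ be the least weight of a walk in $\Omega'$ from $z$ to $x$, not counting its last entry. Define balls, shells and volumes by
\begin{gather*}
  B_r=\{x\in\Omega':\rho(x)+g(x)\le r\},\quad
  \Sigma_r=\{x\in\Omega':\rho(x)\le r<\rho(x)+g(x)\},\\
  \mathrm{vol}(r)=\pmin+\int_0^rp(\Sigma_t)\,dt.
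\end{gather*}
The integral is at most $G_r=\sum_{x\in B_r\cup\Sigma_r}p(x)g(x)$, and $G_r\ge\pmin$ because the sum includes $z$. Thus $\mathrm{vol}(r)\le\min\{3,2G_r\}$. Some $r\in[0,\ell]$ satisfies $p(\Sigma_r)\le\frac{\Phi}{17}\mathrm{vol}(r)$, since otherwise $\mathrm{vol}(\ell)>\pmin e^{\Phi\ell/17}\ge3$. Remove this ball and its shell from $\Omega'$, and repeat until $\Omega'$ is empty.

The numbers $G_r$ of all rounds add up to $2$, so the shells have total probability at most $4\Phi/17<\Phi/4$. Every state of $\Omega'$ adjacent to $B_r$ lies in $B_r\cup\Sigma_r$, so different balls are not adjacent. If all balls had probability at most $\frac12$, then some union $E$ of balls would satisfy $\frac14\le p(E)\le\frac12$. Its boundary would lie in the shells, which contradicts $p(\partial E)\ge\Phi/4$. Hence one ball has probability greater than $\frac12$, and we take it as $Q$.

\emph{Step 2: From $a\sim p$ one can reach $Q$ with at most $3\ell$ entries and expected cost at most $\ell$.}
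Every $E\subseteq\Omega\setminus Q$ satisfies $p(E\cup\partial E)\ge(1+\Phi)p(E)$. By the max-flow min-cut theorem there is a Markov kernel $\kappa$ from $\Omega\setminus Q$ to $\Omega$ that moves only to equal or adjacent states and satisfies
\[
  \sum_{a\notin Q}p(a)\kappa(a,x)\le\frac{p(x)}{1+\Phi}\qquad\text{for all }x.
\]
Apply $\kappa$ until $Q$ is reached, but at most $\ell$ times. By induction, the probability of making a $t$-th step and landing in $x$ is at most $(1+\Phi)^{-t}p(x)$. So the expected cost is at most $\sum_{t\ge0}(1+\Phi)^{-t}\le2/\Phi$, and the probability of missing $Q$ is at most $(1+\Phi)^{-\ell}<\pmin$. In particular, every state is within $\ell$ steps of $Q$. If $Q$ was missed, continue along a shortest walk to $Q$, whose cost is at most $\sum_xy(x)\le1/\pmin$. In total there are at most $2\ell+1$ entries, and the expected cost is at most $2/\Phi+1\le\ell$.

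Now lead both $a$ and $b$ to $Q$ and from there to $z$, and reverse the second walk. The result has at most $8\ell$ entries and expected cost at most $4\ell$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:depth}]
Let $d$ be the least length of a word over $\cB$ that has a chain whose end points are independent given $V$.

\emph{Upper bound.} The proof of Lemma~\ref{lem:routing} uses $\Phi$ and $\pmin$ only as lower bounds, and they remain lower bounds after conditioning on a component. The word constructed below depends only on $\cB$ and $\ell$. We may therefore assume that $\Omega$ is connected. Take the walks of Lemma~\ref{lem:routing}. By averaging we may assume that $\gamma(b,a)$ is distributed like the reversal of $\gamma(a,b)$.

Let $\tau=8L$, and let $q\le2p$ be a probability distribution. Draw $R_0,R_1,\dots$ independently from $q$, and then draw walks $\gamma_j$ like $\gamma(R_j,R_{j+1})$, using independent randomness. Define a process $Y_0,Y_1,\dots$ as follows. At the times $j\tau,\dots,j\tau+\tau-1$ it runs through the entries of $\gamma_j$ and then rests at $R_{j+1}$. The distribution of $Y_t$ has period $\tau$ in $t$. Its average over a period is $q+e_q$, where
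\[
  \tau\, e_q(x)=\Ex[\text{number of visits of $\gamma_0$ to $x$}]-\Ex\big[|\gamma_0|\,1_{R_1=x}\big].
\]
The two expectations are at most $4Lp(x)$ and $2Lp(x)$, and they have the same sum over $x$. Hence $|e_q|\le p/2$ and $\sum_xe_q(x)=0$. So $q\mapsto p-e_q$ is a continuous self-map of the set of distributions $q\le2p$. By Brouwer's theorem we can choose $q$ with $q+e_q=p$.

Let $\theta$ and $\sigma$ be uniform on $\{0,\dots,\tau-1\}$ and $\{2\tau,\dots,3\tau-1\}$, independent of each other and of everything else. Put
\[
  Z_t=Y_{\theta+\min\{t,\sigma\}},\qquad 0\le t\le3\tau.
\]
Every $Z_t$ has distribution $p$, because $\theta$ is uniform. The state $Z_0$ is a function of $(\theta,\gamma_0)$. Given $(\theta,\gamma_0)$, the time $\theta+\sigma$ is uniform modulo $\tau$. It falls into a period $j\ge2$, whose walk is independent of $\gamma_0$. Hence $Z_{3\tau}$ is independent of $Z_0$.

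It remains to fix the order in which the agents act. For $x\ne x'$, the probability that $(Z_t,Z_{t+1})=(x,x')$ equals $\Pr(\sigma>t)/\tau$ times the expected number of steps of $\gamma_0$ from $x$ to $x'$. This is symmetric in $x$ and $x'$. Label each unordered adjacent pair with one index $i$ such that $\bA_i$ does not distinguish its two states. For $0\le i\le m$, let $Z_{t,i}=Z_{t+1}$ if the pair $\{Z_t,Z_{t+1}\}$ has a label at most $i$, and let $Z_{t,i}=Z_t$ otherwise. By the symmetry, $Z_{t,i}$ has distribution $p$. We obtain a chain for the word $(\bA_1,\dots,\bA_m)$ repeated $3\tau$ times. Thus $d\le3\tau m=192\,m\ell$, and $\ell\le(18/\Phi)\ln(3/\pmin)$.

\emph{Lower bound.} If $\Phi=1$, there is nothing to prove. Otherwise some non-empty $E$ attains equality in the definition of $\Phi$. In a chain of length $d$ with conditionally independent end points, the event $\{Z_0\in E,\ Z_d\notin E\}$ has probability at least $p(E)/2$. On this event one of $Z_1,\dots,Z_d$ lies in $\partial E$. Hence $d\,\Phi\,p(E)\ge p(E)/2$.

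\emph{The values $I^{(k)}$.} Every chain satisfies $V(Z_0)=V(Z_k)$, and therefore
\[
  I(Z_0:S(Z_k))=I(S:V)+I(Z_0:S(Z_k)\,|\,V).
\]
Since a chain can be prolonged by standing still, the last term can be made zero for all $k\ge d$. Now let $k<d$, and take a chain that attains $I^{(k)}(Z)$. For $\bA\in\cB$, prolong it by drawing $Z_{k+1}$ from $p$ conditioned on $\bA(Z_k)$. Then $I(Z_0:Z_{k+1})=I(Z_0:\bA(Z_k))$. If this were equal to $I(Z_0:Z_k)$ for every $\bA\in\cB$, then the distribution of $Z_0$ given $Z_k=x$ would be the same for adjacent states $x$. It would thus depend only on $V(x)$, contrary to $k<d$. So $I^{(k+1)}(Z)<I^{(k)}(Z)$.\qed
\end{proof}

For two agents, each bound is attained up to a constant factor. In the example~\eqref{eq:binary}, the set $E=\{(0,0)\}$ shows that $\Phi\le4\alpha$, and so $d=O(1/\Phi)$. For the upper bound, take a truncated version of Rubinstein's e-mail game~\cite{Rubinstein}. The states are $0,\dots,J-1$, the probability $p(j)$ is proportional to $(1-\alpha)^j$ with $\alpha\le\frac12$, and the agents observe $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. The adjacency graph is a path, so $d\ge J-1$. Since $p(j)\ge\alpha\,p(\{j,\dots,J-1\})$, the first boundary point of a set already shows that $\Phi\ge\alpha$. The upper bound is therefore $O(J)$ once $J\ge\alpha^{-1}\ln(3/\alpha)$.

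With three or more agents a long word may involve different groups in different places. The next lemma reduces all words to finitely many. In it we also allow the common variables $V_\cB$ as letters. Paths, chains, $M_w$, $I_w$ and $F_w$ are defined for such \emph{extended words} as before.

\begin{lemma}\label{lem:finite}
For every word $w$ there are a subword $w'$ and an extended word $w^*$, of lengths bounded independently of $w$, such that $M_{w'}=M_w=M_{w^*}$ and such that, in every model, the end points of a $w$-path are the end points of a $w^*$-path. In particular, $I_w(S)$ takes only finitely many values as $w$ varies.
\end{lemma}
\begin{proof}
For a set $\cB$ of agents, let $u$ be a word over $\cB$ with a chain whose end points are independent given $V_\cB$, and put $u_\cB=uu$. Then $M_{u_\cB}=M_{(V_\cB)}$. The inclusion $\subseteq$ is clear. For the converse we use a random intermediate point, as in~\cite{VB}. Let $(Z,Z'')$ have a distribution in $M_{(V_\cB)}$. Draw $Z'$ from $p$ conditioned on their common component, using independent randomness, and apply Lemma~\ref{lem:basic}.3.

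We now use induction on the size of the set $\cB$ of letters of $w$. If $u_\cB$ is a subword of $w$, take $w'=u_\cB$ and $w^*=(V_\cB)$. Then $M_{w'}\subseteq M_w\subseteq M_{w^*}=M_{w'}$. Otherwise, match the letters of $u_\cB$ greedily in $w$ from left to right. This cuts $w$ into fewer than $|u_\cB|$ matched letters and at most $|u_\cB|$ pieces, each of which avoids some letter of $\cB$. Keep the matched letters, and apply the induction hypothesis to the non-empty pieces. Both assertions are preserved under concatenation, the first one by Lemma~\ref{lem:basic}.3.\qed
\end{proof}

\section{The Coding Theorem}
\label{sec:coding}

The \emph{typical model} consists of all $\omega\in\Omega^N$ in which the frequency of every state differs from its probability by at most $N^{-1/3}$. Its probability tends to one by Chebyshev's inequality. For two agents, its paths run in a typicality graph in the sense of~\cite{Nazari}.

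\begin{theorem}\label{thm:coding}
Let $S,X_1,\dots,X_n$ be finite random variables, and let $W$ range over all non-empty sets of words.
\begin{enumerate}
\item In the typical model, $i_W(\omega)\ge NI_W-o(N)$, uniformly in $W$ and $\omega$.
\item If $T_N$ are any models with $p^N(T_N)\ge2^{-o(N)}$, then the mean of $i_W$ under $p^N(\,\cdot\,|T_N)$ is at most $NI_W+o(N)$.
\item In the typical model, $\sup_W|i_W/N-I_W|\to0$ in probability.
\end{enumerate}
\end{theorem}

Thus one model is asymptotically optimal for all forms of knowledge at once. The agents gain nothing in rate even if they disregard all but a subexponentially small part of the probability.

For the converse we use the distance $\bar d(\lambda,\nu)$ between two distributions on sequences of length $N$. It is the smallest expected fraction of differing positions in a coupling of $\lambda$ and $\nu$. Marton's inequality~\cite{Marton} states that
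\begin{equation}\label{eq:marton}
  \bar d(\lambda,\nu)\le\sqrt{D(\lambda\|\nu)/N}\qquad\text{whenever $\nu$ is a product distribution.}
\end{equation}

\begin{proof}
1. First fix one extended word $w$. Let $s\in F_w(\omega)$, and choose a $w$-path in the typical model that witnesses this. The joint empirical distribution of this path describes a random $w$-path in $\Omega$ whose marginals are within $N^{-1/3}$ of $p$. As $N\to\infty$, every limit point of such distributions is a $w$-chain. By compactness there is a sequence $\delta_N\to0$, independent of $\omega$ and $s$, such that the empirical distribution $Q$ of $(\omega,s)$ has mutual information at least $I_w-\delta_N$.

For fixed $\omega$ and $Q$ there are at most $2^{NH_Q(S|Z)}$ such sequences $s$, and each has probability at most $2^{-NH_Q(S)}$, see~\cite[Chapter~2]{CK}. Summing over $Q$ gives
\[
  p_S^N(F_w(\omega))\le(N+1)^{|\Omega||\cS|}\,2^{-N(I_w-\delta_N)}.
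\]
By Lemma~\ref{lem:finite}, $F_W(\omega)$ is contained in the union of the sets $F_{w^*}(\omega)$ with $w\in W$. The words $w^*$ come from a fixed finite list and satisfy $I_{w^*}\ge I_W$. This proves the first claim.

2. By Lemma~\ref{lem:finite}, some $w=(\bA_1,\dots,\bA_k)\in W$ has $I_w=I_W$. Since $i_W\le i_w$, it suffices to treat this word. Let $\mu=p^N(\,\cdot\,|T_N)$, so that $D(\mu\|p^N)=-\log p^N(T_N)=o(N)$. Let $Z_0,\dots,Z_k\in\Omega^N$ consist of $N$ independent copies of an optimal $w$-chain. This path need not lie in $T_N$, and we have to move it there.

Write $U\approx U'$ if the expected fraction of positions in which two random sequences differ tends to zero. By Fano's inequality, applied in each position, this implies that $H(U|U')$ and $H(U'|U)$ are $o(N)$. We construct a random $w$-path $Y_0,\dots,Y_k$ such that each $Y_j$ has distribution $\mu$ and $Y_j\approx Z_j$.

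The state $Y_0$ exists by~\eqref{eq:marton}. Suppose that $Y_{j-1}$ has been constructed, and put
\[
  a=\bA_j(Z_{j-1})=\bA_j(Z_j),\qquad a'=\bA_j(Y_{j-1}).
\]
Then $a\approx a'$. Let $\lambda$ be the conditional distribution of $Z_j$ given $(a,a')$. Let $\nu_b$ and $\mu_b$ denote $p^N$ and $\mu$ conditioned on $\bA_j=b$. Each $\nu_b$ is a product distribution. We have
\begin{align*}
  \Ex\, D(\lambda\|\nu_a)&=I(Z_j:a'\,|\,a)\le H(a'|a)=o(N),\\
  \Ex\,\bar d(\nu_a,\nu_{a'})&=o(1),\\
  \Ex\, D(\mu_{a'}\|\nu_{a'})&\le D(\mu\|p^N)=o(N).
\end{align*}
The second line holds because $\nu_a$ and $\nu_{a'}$ have the same factor wherever $a$ and $a'$ agree. The third line is the chain rule for the divergence, since $Y_{j-1}$ has distribution $\mu$. By~\eqref{eq:marton}, Jensen's inequality and the triangle inequality, $\Ex\,\bar d(\lambda,\mu_{a'})\to0$. Given $(a,a',Z_j)$, draw $Y_j$ according to an optimal coupling of $\lambda$ and $\mu_{a'}$. Then $\bA_j(Y_j)=a'$, the distribution of $Y_j$ is $\mu$, and $Y_j\approx Z_j$. This completes the construction.

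The new path lies in $T_N$, and so $S(Y_k)\in F_w(Y_0)$. A distribution supported on a set $F$ has divergence at least $-\log p_S^N(F)$ from $p_S^N$. Apply this to the distribution of $S(Y_k)$ given $Y_0$, and average. With $\mu_S$ the distribution of $S$ under $\mu$, we get
\begin{align*}
  \Ex\,i_w(Y_0)&\le I(Y_0:S(Y_k))+D(\mu_S\|p_S^N)\\
  &\le I(Z_0:S(Z_k))+H(Y_0|Z_0)+H(S(Y_k)|S(Z_k))+D(\mu\|p^N)\\
  &=NI_w+o(N).
\end{align*}

3. For a fixed word, the pointwise lower bound and the upper bound on the mean imply that $i_w/N\to I_w$ in probability. For any $W$, choose $w\in W$ with $I_w=I_W$, and let $w'$ be its subword from Lemma~\ref{lem:finite}. Then $i_W\le i_{w'}$ and $I_{w'}=I_W$. There are only finitely many words $w'$, so the upper bound is uniform in $W$. The lower bound is part~1.\qed
\end{proof}

Theorem~\ref{thm:coding} contains a form of the G\'acs--K\"orner theorem. Suppose that the agents compute functions $f_i$ of their observations that all agree with probability at least $2^{-o(N)}$. Let $T_N$ be the event of agreement. In this model the agreed value is common knowledge. Taking $S=Z$, we see that its mean information content on $T_N$ is at most $NH(V)+o(N)$.

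The theorem also bears on the question in~\cite{BROJ} whether shared information can be represented by posteriors. Consider the posterior $p_S^N(\,\cdot\,|F_W(\omega))$, which depends only on the observations. Its divergence from the prior is $i_W(\omega)$, and so is its log-ratio to the prior at the true value of $S$. The two ways of measuring a family of posteriors that are compared in~\cite{BROJ} therefore agree on the model, and both decrease pointwise when $W$ grows. For a single agent this posterior need not be the Bayesian one, but it has the same rate.

\section{A Refinement of the Partial Information Lattice}
\label{sec:lattice}

For non-empty sets of words, write $W\preceq W'$ if for each $v\in W'$ there is a $w\in W$ with $w\preceq v$. By Lemma~\ref{lem:basic}, neither $F_W$ nor $I_W$ changes when we add to $W$ all words that lie above one of its elements. We identify $W$ with this upward closure. Then $W\preceq W'$ simply means $W\supseteq W'$.

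The non-empty upward closed sets are closed under unions and intersections, since they all contain the word whose only letter is $\{X_1,\dots,X_n\}$. We call the lattice that they form the \emph{knowledge lattice}. On sets of one-letter words its order is the order of Williams and Beer, so it contains the PI lattice.

Let $t_1<\dots<t_r$ be the positive values of $I_w(S)$, let $t_0=0$, and put
\[
  U_j=\{w:I_w(S)\ge t_j\},\qquad j=1,\dots,r.
\]

\begin{theorem}\label{thm:decomposition}
Let $S,X_1,\dots,X_n$ be finite random variables.
\begin{enumerate}
\item There is exactly one finitely supported function $I_\partial$ on the knowledge lattice such that
\[
  I_W(S)=\sum_{U\preceq W}I_\partial(U)\qquad\text{for all }W.
\]
It is given by $I_\partial(U_j)=t_j-t_{j-1}$ and vanishes elsewhere. Its values are non-negative and add up to $I(S:X_1\dots X_n)$.
\item In the typical model, the statements $F_j=F_{U_j}(\omega)$ satisfy $F_1\supseteq\dots\supseteq F_r\ni S(\omega)$. With probability tending to one, each $F_j$ has $Nt_j+o(N)$ bits, and the set of all words along which it is known at $\omega$ is exactly $U_j$.
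\end{enumerate}
\end{theorem}
\begin{proof}
1. The sets $U_j$ are upward closed, and $U_j\preceq W$ holds if and only if $t_j\le I_W$. So the sum telescopes to $I_W$. At the top of the lattice this is $I(S:X_1\dots X_n)$. If two solutions were different, we would get a contradiction by taking for $W$ a minimal node at which they differ.

2. The inclusions follow from $U_1\supseteq\dots\supseteq U_r$, and the information contents follow from Theorem~\ref{thm:coding}.3. By definition, $F_j$ is known along all words in $U_j$. If it is known along $w$, then $i_w(\omega)\ge i_{U_j}(\omega)$. But every $w\notin U_j$ has $I_w\le t_{j-1}$. Theorem~\ref{thm:coding}.3 excludes this inequality for all such words at once, with probability tending to one.\qed
\end{proof}

Once the rate of a conjunction is known to be a minimum, positivity follows as it does in~\cite{WB}. Here the minimum is a consequence of the coding theorem, and the second part gives each local term a meaning. The step from $F_{j-1}$ to $F_j$, with $F_0=\cS^N$, adds $I_\partial(U_j)$ bits per copy. The node $U_j$ records both who knows the resulting statement and who does not.

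Consider the distribution that defeats the geometric construction in~\cite[Section~7]{BROJ}. There $S=X_2$ is a uniform bit, and $X_1$ is a uniform bit that differs from it with probability $\frac13$. The calculation leading to~\eqref{eq:binary} gives the following rates.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$w$ & $\;(X_2)\;$ & $(X_1)$ & $(X_1,X_2)$ & $\;(X_2,X_1)\;$\\ \hline
$\;I_w\;$ & $1$ & $\;1-H_2(1/3)\;$ & $\;1-H_2(1/3)\;$ & $0$
\end{tabular}
\end{center}
There are two local terms. One of them, of size $H_2(1/3)$, is known to $X_2$ but not to $X_1$. The other one, of size $1-H_2(1/3)$, is known to both. Agent $1$ knows that agent $2$ knows it, but agent $2$ does not know that agent $1$ knows it. This is the kind of term that was anticipated in~\cite{BROJ}.

\section{Natural Properties and the XOR-Example}
\label{sec:properties}

The following properties have been proposed for a measure $I_\cap(S:\bA_1;\dots;\bA_m)$ of shared information~\cite{WB,BROJ,HSP}. We use the labels of~\cite{BROJ}.
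\begin{itemize}
\item[\textbf{(GP)}] It is non-negative. \hfill\emph{(global positivity)}
\item[\textbf{(S$_0$)}] The order of the $\bA_i$ is irrelevant. \hfill\emph{(weak symmetry)}
\item[\textbf{(I)}] For $m=1$ it is the mutual information. \hfill\emph{(self-redundancy)}
\item[\textbf{(M)}] A further agent does not increase it, and does not change it if that agent contains one of the others. \hfill\emph{(monotonicity)}
\item[\textbf{(LM)}] Replacing $S$ by $SS'$ does not decrease it. \hfill\emph{(left monotonicity)}
\item[\textbf{(Id$_2$)}] $I_\cap(\bA_1\cup\bA_2:\bA_1;\bA_2)=I(\bA_1:\bA_2)$. \hfill\emph{(identity)}
\item[\textbf{(S$_1$)}] The order of $S,\bA_1,\dots,\bA_m$ is irrelevant. \hfill\emph{(strong symmetry)}
\end{itemize}

\begin{proposition}\label{prop:axioms}
Every $I^{(k)}$ satisfies \textup{\textbf{(GP)}}, \textup{\textbf{(S$_0$)}}, \textup{\textbf{(I)}}, \textup{\textbf{(M)}} and \textup{\textbf{(LM)}}. It equals $I_I=\min_iI(S:\bA_i)$ for $k=1$ and $I_\wedge=I(S:V)$ for $k\ge d$. It satisfies \textup{\textbf{(Id$_2$)}} for all distributions if and only if $k=2$. The function
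\[
  I_{\mathrm{sym}}(S:\bA_1;\dots;\bA_m)=I^{(2)}(Z:S;\bA_1;\dots;\bA_m),
\]
in which $S$ is counted among the agents, satisfies all seven properties.
\end{proposition}
\begin{proof}
\textbf{(GP)} and \textbf{(S$_0$)} are clear, and \textbf{(LM)} holds for each chain. The words $(\bA)$ and $(\bA,\dots,\bA)$ lie below each other, which gives \textbf{(I)}. A further agent enlarges the set of words. If it contains $\bA_i$, then replacing it by $\bA_i$ in a word yields a word that lies below. This gives \textbf{(M)}. The values for $k=1$ and $k\ge d$ come from Lemma~\ref{lem:basic} and Theorem~\ref{thm:depth}. For $k=2$, Lemma~\ref{lem:basic}.1 gives \textbf{(Id$_2$)}, and for all other $k$ equation~\eqref{eq:binary} refutes it. Finally, by Lemma~\ref{lem:basic}.1, $I_{\mathrm{sym}}$ is the smallest mutual information between two of its arguments. All seven properties can be read off from this description.\qed
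\end{proof}

Left monotonicity and the identity property were put forward on intuitive grounds. We now see that the first holds at every order of knowledge, and that the second belongs to the second order.

By~\cite[Theorem~1]{BROJ}, the M\"obius inversion of $I_{\mathrm{sym}}$ over the PI lattice has negative terms for some distributions. Yet by Theorem~\ref{thm:decomposition}, applied to the target $Z$, all its values are sums of terms of one non-negative decomposition. The two facts are compatible, because second-order knowledge in a union of two groups demands more than second-order knowledge in each group. It also involves the words that mix the groups.

The XOR-example shows this concretely. Let $X_1,X_2$ be independent uniform bits, let $X_3=X_1\oplus X_2$, and let $S=Z=(X_1,X_2,X_3)$. The three quantities
\[
  I(X_1:X_2X_3),\qquad I(X_2:X_1X_3),\qquad I(X_3:X_1X_2)
\]
are one bit each. Under strong symmetry the PI lattice treats them as disjoint, because $I(X_i:X_j)=0$. Since the system has only two bits, a term of at most $2-3=-1$ results.

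On the knowledge lattice the calculation is as follows. A letter with at least two elements determines the state, so a path cannot move at such a letter. Together with Lemma~\ref{lem:basic} this gives
\[
  I_w=\begin{cases}
    2&\text{if no single variable occurs as a letter of $w$,}\\
    1&\text{if exactly one of $X_1,X_2,X_3$ occurs as a letter,}\\
    0&\text{if at least two of them occur as letters.}
  \end{cases}
\]
There are two local terms of one bit each. Within the typical model, the statement belonging to $U_1$ at the state $(x_1,x_2,x_3)$ is
\[
  \text{``}X_1=x_1\text{ or }X_2=x_2\text{ or }X_3=x_3\text{.''}
\]
For each $i$ it is common knowledge between $X_i$ and the pooled pair of the other two agents. Hence the three bits above are one and the same local term. This term does not contribute to $I(X_1:X_2)$, because $X_1$ does not know that $X_2$ knows the statement.

\section{Knowledge and Belief}
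\label{sec:belief}

Our agents disregard one set of states and then reason exactly. Game theory offers a second way of tolerating errors, due to Monderer and Samet~\cite{MS}. Fix $\pi\in(0,1)$, keep all of $\Omega^N$, and put
\[
  \Bel_\bA(E)=\{\omega:p^N(E\,|\,\bA=\bA(\omega))\ge\pi\}.
\]
A statement $F$ is \emph{believed along $w$} at $\omega$ if $\omega\in\Bel_{\bA_1}\cdots\Bel_{\bA_k}([F])$. Let $b_w(\omega)$ be the largest information content of such a statement.

The relevant $w$-chain is now the Markov chain that draws $Z_j$ from $p$ conditioned on $\bA_j(Z_{j-1})$. It is familiar from Samet's work on iterated expectations~\cite{Samet}, and cascades of this kind have been used to define redundancy in~\cite{Sigtermans}. Let $R_w=I(Z_0:S(Z_k))$ for this chain.

\begin{proposition}
For every fixed word $w$ and every $\pi\in(0,1)$, we have $b_w/N\to R_w$ in probability.
\end{proposition}
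\begin{proof}
Let $P(\,\cdot\,|\omega)$ be the distribution of $S(Z_k)$ given $Z_0=\omega$ in $N$ independent copies of the Markov chain. By induction on $k$, a statement $F$ that is believed along $w$ at $\omega$ has $P(F|\omega)\ge\pi^k$. In the same way, a statement that is not believed has $1-P(F|\omega)\ge(1-\pi)^k$. Put
\[
  G(\omega)=\Big\{s:\Big|\log\frac{P(s|\omega)}{p_S^N(s)}-NR_w\Big|\le N^{2/3}\Big\}.
\]
By Chebyshev's inequality, $P(G(\omega)|\omega)\to1$ in probability. So, with probability tending to one, $G(\omega)$ is believed, and $p_S^N(G(\omega))\le2^{-NR_w+N^{2/3}}$. Likewise, with probability tending to one, every believed $F$ has $P(F\cap G(\omega)|\omega)\ge\pi^k/2$, and hence $p_S^N(F)\ge\frac12\pi^k2^{-NR_w-N^{2/3}}$.\qed
\end{proof}

Thus belief selects one particular chain, whereas knowledge has to withstand all of them. The two rates agree for words of length one, and for words of length two if $S=Z$. For longer words they can differ. In the example~\eqref{eq:binary}, an alternating word of length $k$ has
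\[
  R_w=1-H_2\big(\tfrac12-\tfrac12(1-2\alpha)^{k-1}\big),
\]
which is positive for every $k$. The collapse in Theorem~\ref{thm:depth} therefore does not extend to belief.

\section{Conclusions}

For many independent copies of finite random variables, the hierarchy from shared to common knowledge has exact rates. The minimum mutual information, the identity property and the G\'acs--K\"orner measure have been regarded as competing views of shared information. They turn out to describe the first, the second and the last order of this hierarchy. The rates fit into a non-negative decomposition with finitely many terms, and each term is carried by a statement about the target.

The results do not provide a new non-negative decomposition on the PI lattice itself. If we group our local terms by the one-letter words that they contain, we recover the decomposition of $I_I$. In particular, two independent bits share one bit of first order. That their observations are different becomes visible at the second order, where they share nothing. Other operational tasks may well lead to other notions of unique and synergistic information.

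We have treated only conjunctions of clauses, and only the leading order in $N$. Clauses such as ``$X_1$ knows that $X_2$ or $X_3$ knows,'' the size of the error term, and sources with memory remain open.

\begin{thebibliography}{99}

\bibitem{WB} Williams, P.L., Beer, R.D.: Nonnegative decomposition of multivariate information. arXiv:1004.2515 (2010)

\bibitem{Liardi} Liardi, A., Down, K.J.A., Blackburne, G., Neri, M., Mediano, P.A.M.: The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures. arXiv:2603.06678 (2026)

\bibitem{BROJ} Bertschinger, N., Rauh, J., Olbrich, E., Jost, J.: Shared information -- new insights and problems in decomposing information in complex systems. In: Proc. European Conference on Complex Systems 2012, Springer (2013) 251--269

\bibitem{RBOJ} Rauh, J., Bertschinger, N., Olbrich, E., Jost, J.: Reconsidering unique information: Towards a multivariate information decomposition. arXiv:1404.3146 (2014)

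\bibitem{Matthias} Matthias, P.H., Makkeh, A., Wibral, M., Gutknecht, A.J.: Novel inconsistency results for partial information decomposition. arXiv:2512.16662 (2025)

\bibitem{Lyu} Lyu, A., Clark, A., Raviv, N.: Structural impossibility of antichain-lattice partial information decomposition. arXiv:2604.03869 (2026)

\bibitem{Aumann} Aumann, R.J.: Agreeing to disagree. Ann. Statist. \textbf{4} (1976) 1236--1239

\bibitem{HM} Halpern, J.Y., Moses, Y.: Knowledge and common knowledge in a distributed environment. J. ACM \textbf{37} (1990) 549--587

\bibitem{Barrett} Barrett, A.B.: Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. Phys. Rev. E \textbf{91} (2015) 052802

\bibitem{Griffith} Griffith, V., Chong, E.K.P., James, R.G., Ellison, C.J., Crutchfield, J.P.: Intersection information based on common randomness. Entropy \textbf{16} (2014) 1985--2000

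\bibitem{GK} G\'acs, P., K\"orner, J.: Common information is far less than mutual information. Problems of Control and Information Theory \textbf{2} (1973) 149--162

\bibitem{Makkeh} Makkeh, A., Gutknecht, A.J., Wibral, M.: Introducing a differentiable measure of pointwise shared information. Phys. Rev. E \textbf{103} (2021) 032149

\bibitem{Rauh} Rauh, J.: Secret sharing and shared information. Entropy \textbf{19} (2017) 601

\bibitem{HSP} Harder, M., Salge, C., Polani, D.: Bivariate measure of redundant information. Phys. Rev. E \textbf{87} (2013) 012130

\bibitem{LR} Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM \textbf{46} (1999) 787--832

\bibitem{CLP} Chen, F., Lov\'asz, L., Pak, I.: Lifting Markov chains to speed up mixing. In: Proc. 31st ACM Symposium on Theory of Computing (1999) 275--281

\bibitem{ATS} Apers, S., Ticozzi, F., Sarlette, A.: Lifting Markov chains to mix faster: Limits and opportunities. arXiv:1705.08253 (2017)

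\bibitem{MM} Makarychev, K., Makarychev, Y.: Conditionally independent random variables. arXiv:cs/0510029 (2005)

\bibitem{Rubinstein} Rubinstein, A.: The electronic mail game: Strategic behavior under ``almost common knowledge''. Amer. Econ. Rev. \textbf{79} (1989) 385--391

\bibitem{VB} Valiant, L.G., Brebner, G.J.: Universal schemes for parallel communication. In: Proc. 13th ACM Symposium on Theory of Computing (1981) 263--277

\bibitem{Nazari} Nazari, A., Venkataramanan, R., Krithivasan, D., Pradhan, S.S., Anastasopoulos, A.: Typicality graphs: Large deviation analysis. arXiv:1010.1317 (2010)

\bibitem{Marton} Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory \textbf{32} (1986) 445--446

\bibitem{CK} Csisz\'ar, I., K\"orner, J.: Information Theory: Coding Theorems for Discrete Memoryless Systems. 2nd edn. Cambridge University Press (2011)

\bibitem{MS} Monderer, D., Samet, D.: Approximating common knowledge with common beliefs. Games Econ. Behav. \textbf{1} (1989) 170--190

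\bibitem{Samet} Samet, D.: Iterated expectations and common priors. Games Econ. Behav. \textbf{24} (1998) 131--141

\bibitem{Sigtermans} Sigtermans, D.: A path-based partial information decomposition. Entropy \textbf{22} (2020) 952

\end{thebibliography}

\end{document}
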